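# LEARNED SPACE-SAVING IS AN OPTIMAL DETERMINISTIC ONE-SIDED FREQUENCY ESTIMATOR ON LONG STREAMS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The Learned Count-Min algorithm of Hsu, Indyk, Katabi and Vakilian never underestimates a frequency. We ask how much more accurate an arbitrary streaming algorithm with this guarantee can be. For every frequency vector and every number of counters, we determine the least error of a deterministic insertion-only algorithm under worst-case arrival order, in the limit of long streams. The answer is exact, including the constant. The lower bound holds even if the algorithm is designed for the given frequencies, yet Space-Saving attains it using only a perfect heavy hitter oracle. If deletions are allowed, the optimum is instead the error of the best hash function, even for randomized algorithms. It follows that, in these models, Learned Count-Min can be improved by at most a factor of 4 without deletions and a factor of 2 with them. Zipfian inputs approach both factors.

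## 1. INTRODUCTION

A frequency estimator is *one-sided* if it never underestimates. This property matters for learning-based algorithms: wrong predictions may cost accuracy, but they cannot hide a frequent item.

Hsu et al. (2019) introduced a one-sided learning-based algorithm, Learned Count-Min. It counts the predicted heavy hitters exactly and hashes the remaining items. With $B$ counters and $n$ Zipfian items its error is $\Theta(\ln^2(n/B)/B)$. For $n/B\ge e^{4.2}$, they proved that this is within a constant factor of *Ideal Count-Min*, whose hash functions are optimized for the input. They also suggested that their oracle should help algorithms that do not hash.

This leaves open whether Ideal Count-Min is the true limit. An algorithm need not hash, be linear, or store counters at all, and it could use predictions much richer than a list of heavy hitters.

We find the true limit for deterministic algorithms on long streams. It comes from one inequality. If a one-sided algorithm has about as much memory as $B$ counters, then any frequency vector $f$ with large entries can be presented in an order for which the estimates $\tilde f$ satisfy

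$$\sum_i f_i/\tilde f_i\le(1+o(1))B. \tag{1.1}$$

In other words, certifying a frequency to within a factor $t$ costs $1/t$ of a counter, however the memory is organized.

Our results are the following.

- We prove (1.1) for all deterministic insertion-only algorithms. The resulting error bound is attained on every input by the framework of Hsu et al., with Space-Saving in place of Count-Min. In this model no prediction is worth more than a perfect heavy hitter oracle.

- We show that on long streams with deletions, Ideal Count-Min is optimal among all one-sided algorithms, deterministic or randomized. This part builds on a recent matrix theorem of Lavi (2026).

- We show that Learned Count-Min, with a perfect oracle and the best cutoff, is within factors 4 and 2 of these two optima. Neither factor can be lowered. For Zipfian inputs with $n/B\to\infty$, we find the leading constant of the deterministic optimum both with and without an oracle.

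## 2. RELATED WORK

**Learning-based frequency estimation.** Aamand et al. (2019; 2023) gave tight Zipfian bounds for Count-Min and Count-Sketch. The 2023 paper obtains smaller errors with algorithms that may underestimate, to which our bounds do not apply. Bertsimas & Digalakis (2020) optimize the hash function, and Inami & Matsui (2026) optimize the parameters of Learned Count-Min.

Space-Saving is due to Metwally et al. (2005). Berinde et al. (2010) bounded its error in terms of the tail of the input. Shahout & Mitzenmacher (2024) combined it with predictions, and Aamand et al. (2025) analyzed a learned version of the related Misra–Gries algorithm. The algorithm in Section 4 is therefore not new. Our contribution is its exact error and its optimality.

**Lower bounds.** Indyk et al. (2022) proved lower bounds for one-sided estimation with $\ell_p$ error guarantees. Their streaming bound covers randomized algorithms and several passes, but is tight only up to a logarithmic factor.

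The closest work to our main theorem is Wang (2024), who showed that deterministically counting $k$ items in a stream of length $N$, with error $N/(3(k-1))$, requires $\Omega(N/k)^{k-1}$ states. That bound is for the worst frequency vector, at an error so small that no counter can be saved. Ours holds for each fixed, known frequency vector with large entries, and gives the whole tradeoff. We borrow the labeling of states by extremal counts from Ajtai et al. (2022) and Wang. Our adversary's speed adjustment is in the spirit of multiplicative-weights packing (Garg & Könemann, 2007).

**Linear sketches.** For linear sketches, (1.1) follows from a rank inequality of Fan & Hoffman (1954), through the duality argument of Indyk et al. Lavi (2026) strengthened that inequality to a bin packing bound. In Section 7 we combine a dual form of Lavi's bound with the automaton method of Ganguly (2008), Li et al. (2014) and Ai et al. (2016).

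## 3. PRELIMINARIES

### 3.1. ESTIMATION ERROR

The input has positive integer frequencies $f_1,\dots,f_n$, with total $N$ and minimum $m$. Throughout, $B$ is an integer with $1\le B<n$, and $\log$ is base 2. As in the analysis of Hsu et al., we weight items by frequency and omit the normalization $1/N$:

$$\mathrm{Err}(f,\tilde f)=\sum_i f_i\,|\tilde f_i-f_i|.$$

### 3.2. ONE-SIDED ALGORITHMS

A deterministic *insertion-only* algorithm has $W$ states and reads $N$ items in one pass. Its next state is an arbitrary function of its state, the item, and the position in the stream. Its final state determines $\tilde f$. It is one-sided if it underestimates no item on *any* stream of length $N$.

The algorithm may be designed with full knowledge of $f$, which subsumes any oracle about the frequencies. Its error on $f$ is the maximum over all arrival orders.

We say that the algorithm uses $S=\log((N+1)W)$ bits, which charges it for the position. A table of $B$ buckets uses at most $B\log(N+1)$ bits, since the buckets sum to the position. As with Ideal Count-Min, the description of the oracle or hash function is not charged.

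### 3.3. THREE BENCHMARKS

Order the items so that $f_1\ge\dots\ge f_n$, and let $T_r=\sum_{i>r}f_i$ and $Q_r=\sum_{i>r}f_i^2$.

**Learned Count-Min.** The top $r$ items get their own counters, and one uniformly random hash function maps the others to $B-r$ buckets. With the best cutoff, the expected error is

$$\mathrm{LCM}(f,B)=\min_{0\le r<B}\frac{T_r^2-Q_r}{B-r}.$$

**Ideal Count-Min.** The proof of Theorem 10.4 in Hsu et al. shows that one optimized hash function is as good as several. Its error is

$$\mathrm{Ideal}(f,B)=\min_{h:[n]\to[B]}\ \sum_{i\ne j:\,h(i)=h(j)}f_if_j,$$

where the sum is over ordered pairs.

**Fractional counters.** Reading $s_i=f_i/\tilde f_i$ in (1.1) as a share of a counter, we define, for real $b>0$,

$$\mathrm{Frac}(f,b)=\min\Big\{\sum_i f_i^2\Big(\frac1{s_i}-1\Big):\ s\in(0,1]^n,\ \sum_i s_i\le b\Big\}.$$

Taking $s_i$ to be item $i$'s fraction of its bucket shows that $\mathrm{Frac}\le\mathrm{Ideal}$. Clearly $\mathrm{Ideal}\le\mathrm{LCM}$.

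### 3.4. LONG STREAMS AND THE ZIPFIAN DISTRIBUTION

A sequence of instances $(f,B)$ is *long* if

$$\frac{\log m}{\log(2N/(Bm))}\to\infty.$$

A counter then takes $(1+o(1))\log m$ bits on average, and item identities take a lower-order amount of space. The simplest example is $Mf$, with $f$ and $B$ fixed and $M\to\infty$.

A Zipfian input has $f_i=\lfloor F/i\rfloor$ for an integer $F\ge n$. When $B=\Theta(n)$, it is long once $F\ge n(\log n)^{\omega(1)}$. All three benchmarks are monotone and homogeneous of degree 2 in $f$. On long Zipfian inputs they therefore equal $(1+o(1))F^2$ times their values at $f_i=1/i$.

## 4. AN OPTIMAL LEARNING-BASED ALGORITHM

Define the *level* $L$ by

$$\sum_i\min(f_i,L)=BL. \tag{4.1}$$

The function $x\mapsto\sum_i\min(f_i/x,1)$ equals $n$ for $x\le m$ and then decreases strictly to 0. Hence (4.1) has a unique positive solution, and $L>m$.

Call item $i$ *heavy* if $f_i\ge L$, and *light* otherwise. If there are $r$ heavy items, the light items have total frequency $(B-r)L>0$, so $r<B$. A perfect oracle returns the set of heavy items.

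**Algorithm 1** Learned Space-Saving

```
input: number of counters B, predicted set H with |H| < B
give each item of H its own counter
create B − |H| shared counters, unowned and equal to 0
for each arriving item i:
    if i owns no counter:
        make i the owner of a smallest shared counter, keeping its value
    add 1 to the counter owned by i
query(i): return the counter owned by i if there is one,
          and the smallest shared counter otherwise
```

Ties are broken by the index of the current owner.

### 4.1. ANALYSIS

Table 4.1 collects the bounds. Formal statements and proofs are in Sections 6 and 7.

First, Algorithm 1 with a perfect oracle has error at most $\mathrm{Frac}(f,B)=\sum_if_i\max(L-f_i,0)$ in every arrival order (Theorem 6.2). As the frequencies are scaled up, no deterministic one-sided algorithm does better, even if it is given any fixed fraction less than 1 of an additional counter (Corollary 6.7).

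Second, with deletions the optimum becomes $\mathrm{Ideal}(f,B)$ (Theorem 7.2). The cost of supporting deletions is thus the gap between a partition problem and its fractional relaxation.

Third, $\mathrm{LCM}\le2\,\mathrm{Ideal}\le4\,\mathrm{Frac}$ on every input. On Zipfian inputs the possible gain over Learned Count-Min vanishes as $n/B\to\infty$. At $B=0.6n$, close to a setting that Hsu et al. cite from practice, the error drops from about $4.18/n$ to about $2.49/n$.

| One-sided algorithm | Every $f$ | Zipf, $n/B\to\infty$ | Zipf, $1\ll d\ll n$ | Analysis |
|---|---|---|---|---|
| Best deterministic insertion-only, no oracle | | $\ln n\ln(n/B)/B$ | | Theorem 6.11 |
| Learned Count-Min | $\mathrm{LCM}$ | $\ln^2(n/B)/B$ | $4d/n^2$ | Theorem 6.10 |
| Best with deletions | $\mathrm{Ideal}$ | $\ln^2(n/B)/B$ | $2d/n^2$ | Theorem 7.2 |
| Best deterministic insertion-only | $\mathrm{Frac}$ | $\ln^2(n/B)/B$ | $d/n^2$ | Corollary 6.7 |

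Table 4.1: Errors with the memory of $B$ counters, up to factors $1+o(1)$. The frequencies are scaled to infinity first. Zipfian errors are normalized to $f_i=1/i$, and $d=n-B$.

## 5. CONCLUSION

On long insertion-only streams, a heavy hitter oracle followed by Space-Saving is optimal among deterministic one-sided algorithms. Two questions remain. Our insertion-only lower bound covers randomized algorithms only if the order may depend on their coins, and we do not determine the constant for orders fixed in advance. We also do not determine it for short streams, where item identities cost as much as counts.

## 6. ANALYSIS: COMPLETE PROOFS

### 6.1. LEARNED SPACE-SAVING

**Lemma 6.1.** $\mathrm{Frac}(f,B)=\sum_{i\text{ light}}f_i(L-f_i)$. *Moreover, $\mathrm{Frac}(f,b)$ is continuous for $0<b<n$.*

*Proof:* The value $s_i=\min(1,f_i/L)$ minimizes $f_i^2/s_i+L^2s_i$ on $(0,1]$. These values sum to $B$ by (4.1), so they are optimal. The same argument applies to real $b$, and $L$ depends continuously on $b$. $\square$

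**Theorem 6.2.** *For every $H$ with $|H|<B$, Algorithm 1 is one-sided and uses at most $B\log(N/B)+B\log(n/B)+O(B)$ bits. If $H$ is the set of heavy items, its error is at most $\mathrm{Frac}(f,B)$ in every arrival order.*

*Proof:* No estimate ever decreases, and each arrival of $i$ raises the estimate of $i$ by one. So the algorithm is one-sided.

Its state at position $t$ is a vector in $\mathbb Z_{\ge0}^n$ with sum $t$ and at most $B$ nonzero entries. Thus

$$(N+1)W\le(N+1)\binom nB\binom{N+B-1}{B-1}\le B\binom nB\binom{N+B}{B},$$

which gives the space bound.

Now let $H$ be the set of heavy items and let $k=B-|H|$. At the end, the shared counters sum to the total light frequency $kL$. Let $\mu$ be the smallest of them. Every light item has $\tilde f_i\ge\mu$, and $\sum_{i\text{ light}}(\tilde f_i-\mu)=kL-k\mu$. Therefore

$$\sum_{i\text{ light}}f_i\tilde f_i=\mu kL+\sum_{i\text{ light}}f_i(\tilde f_i-\mu)\le\mu kL+L(kL-k\mu)=\sum_{i\text{ light}}f_iL.$$

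Heavy items have no error, so Lemma 6.1 completes the proof. $\square$

Since $n/B\le N/(Bm)$, the space is at most $(1+o(1))B\log m$ bits on long instances.

### 6.2. ARBITRARY DETERMINISTIC ALGORITHMS

Fix a deterministic one-sided insertion-only algorithm. For a prefix $P$, let $u_i(P)$ be the largest number of copies of $i$ in any prefix that has the same length and reaches the same state. Let $V$ be the set of all vectors $u(P)$, over prefixes of all lengths up to $N$.

**Observation 6.3.** *We have $|V|\le2^S$. Appending item $i$ decreases no coordinate of $u$ and increases $u_i$ by at least one. At the end of the stream, $\tilde f\ge u$.*

*Proof:* The state and position determine $u$. Two prefixes of equal length that reach the same state still do so after $i$ is appended to both. The last assertion is one-sidedness. $\square$

**Theorem 6.4.** *Let $0<\varepsilon\le1$. Let $g\in\mathbb Z_{\ge0}^n$ have total at most $N$ and all nonzero entries at least $m$. If a deterministic one-sided insertion-only algorithm uses $S$ bits, where*

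$$2^S\le\big(10^{-11}\,\varepsilon^8\,(B/n)^4\,m\big)^{B+1}, \tag{6.1}$$

*then some prefix $P$ with frequency vector $g$ satisfies*

$$\sum_{i:\,g_i>0}\frac{g_i}{u_i(P)}\le(1+\varepsilon)B.$$

*In particular, the error of the algorithm on $f$ is at least $\mathrm{Frac}(f,(1+\varepsilon)B)$.*

The idea is to raise a floor under each $u_i$, and to insert item $i$ only when $u_i$ rests on its floor. If the floors have random offsets, a small set $V$ rarely contains a vector resting on more than $B$ of them. So all $n$ floors rise while only about $B$ items are inserted per step. The algorithm could respond by keeping the same items on their floors until we run out of copies. To prevent this, we slow each floor in proportion to how often its item has recently been inserted.

*Proof:* Indices $i$ range over the support of $g$. Put $\nu=n/B$ and

$$\delta=\frac\varepsilon{10},\quad\beta=\frac\delta\nu,\quad\eta=\frac{\delta\beta^2}4,\quad R=\Big\lceil\frac8{\delta^2\beta^3}\Big\rceil,\quad T=\Big\lfloor\frac{\delta m}{4R}\Big\rfloor,\quad\Delta=\lfloor\delta T\rfloor.$$

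We have $R\le9\nu^3/\delta^5$. The base in (6.1) equals $\delta^8m/(1000\nu^4)$ and is at least 1. So both floors are taken of numbers at least 1, and each loses at most a factor 2. This gives $\Delta\ge\delta^7m/(144\nu^3)$, and hence $|V|\le(\delta\Delta/(3\nu))^{B+1}$. Since $\binom n{B+1}\le(3\nu)^{B+1}$,

$$|V|\binom n{B+1}\Delta^{-(B+1)}\le\delta. \tag{6.2}$$

We build the prefix in $R$ rounds of $T$ steps each. We maintain a moving average $p^r$, starting from $p^1_i=\beta$.

**Setting up round $r$.** Let $u^0$ be the value of $u$ at the start of the round, and define the speeds

$$a_i=\Big\lfloor\frac{g_i}{(1+2\delta)RT\,p_i^r}\Big\rfloor.$$

The update (6.4) below keeps $p_i^r\in[\beta,2]$. The number inside the floor is therefore at least $1/\delta$, and rounding loses at most a factor $1-\delta$.

Given offsets $\xi_i\in\{0,\dots,\Delta-1\}$, call $i$ *tight* for $v\in V$ at step $\tau\in\{0,\dots,T-1\}$ if

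$$\lfloor(v_i-u_i^0)/a_i\rfloor=\tau-\xi_i.$$

Let $k(v,\tau)$ be the number of tight items. For independent uniform offsets and fixed $(v,\tau)$, any given $B+1$ items are all tight with probability at most $\Delta^{-(B+1)}$. Every integer $k\ge0$ satisfies $k\le B+\binom k{B+1}$. Thus, by (6.2),

$$\mathbf E\Big[\max_{v\in V}k(v,\tau)\Big]\le B+\sum_{v\in V}\mathbf E\binom{k(v,\tau)}{B+1}\le B+\delta.$$

Fix offsets for which

$$\frac1T\sum_{\tau=0}^{T-1}\max_{v\in V}k(v,\tau)\le B+\delta. \tag{6.3}$$

Because of the maximum over $V$, this bound holds whichever states the algorithm visits.

**Running round $r$.** At step $\tau$, let $v$ be the current value of $u$. For each item $i$ that is tight for $v$ at this step, append $a_i$ copies of $i$. Let $s_i^r\in[0,1]$ be the fraction of the $T$ steps at which $i$ is appended. At the end of the round, set

$$p_i^{r+1}=(1-\eta)p_i^r+\eta(s_i^r+\beta). \tag{6.4}$$

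**Claim 6.5.** *At most $g_i$ copies of item $i$ are ever appended. In particular, the prefix never grows longer than $N$.*

*Proof:* Consider any numbers $s_i^1,\dots,s_i^R\in[0,1]$, and put $z_r=(s_i^r+\beta)/p_i^r\in(0,2/\beta]$. Then $p_i^{r+1}/p_i^r=1+\eta(z_r-1)$. Using $\ln(1+x)\ge x-x^2$ for $x\ge-1/2$,

$$\frac2\beta\ge\ln\frac{p_i^{R+1}}{p_i^1}\ge\eta\sum_r(z_r-1)-\frac{4\eta^2R}{\beta^2}.$$

Therefore

$$\sum_rz_r\le R+\delta R+\frac{8}{\delta\beta^3}\le(1+2\delta)R.$$

Round $r$ appends $a_iTs_i^r\le g_iz_r/((1+2\delta)R)$ copies of $i$, so the total is at most $g_i$.

The same calculation bounds the copies required through any particular step, by counting all later steps as empty. By induction, every step can be carried out. $\square$

**Claim 6.6.** *Each round increases $u_i$ by at least $(T-\Delta)a_i$.*

*Proof:* We show that $\lfloor(u_i-u_i^0)/a_i\rfloor\ge\tau-\xi_i$ after $\tau$ steps. This holds for $\tau=0$. If the inequality is strict, it remains true with $\tau+1$ on the right, since $u_i$ cannot decrease. If it is an equality, then $i$ is tight, and the step increases $u_i$ by at least $a_i$. Now take $\tau=T$. $\square$

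After the last round, append the unused copies to obtain a prefix $P$ with frequency vector $g$. Let $\bar p_i=\frac1R\sum_{r=1}^Rp_i^r$. By Claim 6.6 and the convexity of $1/x$,

$$u_i(P)\ge\frac{(1-\delta)^2}{1+2\delta}\cdot\frac{g_i}R\sum_{r=1}^R\frac1{p_i^r}\ge\frac{(1-\delta)^2}{1+2\delta}\cdot\frac{g_i}{\bar p_i}.$$

By (6.3), $\sum_is_i^r\le B+\delta$. Also $n\beta=\delta B$. So (6.4) gives $\sum_ip_i^r\le(1+2\delta)B$ for every $r$, by induction. Hence

$$\sum_i\frac{g_i}{u_i(P)}\le\frac{(1+2\delta)^2}{(1-\delta)^2}B\le(1+10\delta)B=(1+\varepsilon)B.$$

Finally, take $g=f$. Since $\tilde f\ge u(P)\ge f$, the shares $s_i=f_i/\tilde f_i$ are feasible in the definition of $\mathrm{Frac}(f,(1+\varepsilon)B)$. Their objective value is $\mathrm{Err}(f,\tilde f)$. $\square$

**Corollary 6.7.** *The following hold for deterministic one-sided insertion-only algorithms.*

*(a) Fix $f$, $B$ and a real $b\in(B,B+1)$. As $M\to\infty$, the least error on $Mf$ achievable with $b\log(MN)$ bits is $(1+o(1))M^2\,\mathrm{Frac}(f,B)$.*

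*(b) On any long sequence of instances, an algorithm using $(1+o(1))B\log m$ bits has error at least $\mathrm{Frac}(f,(1+o(1))B)$.*

*Proof:* (a) Theorem 6.2 gives the upper bound. For each fixed $\varepsilon$, condition (6.1) holds for large $M$. The lower bound follows by continuity (Lemma 6.1).

(b) Let $\varepsilon\to0$ slowly enough that the base in (6.1) is $m^{1-o(1)}$. If $\gamma\to0$ slowly enough, (6.1) then holds with $B'=\lfloor(1+\gamma)B\rfloor$ in place of $B$. If $B'<n$, apply Theorem 6.4. Otherwise $\mathrm{Frac}(f,B')=0$ and there is nothing to prove. $\square$

### 6.3. COMPARISON WITH COUNT-MIN

**Lemma 6.8.** *For every $f$ and $B$, $\mathrm{Ideal}(f,B)\le2\,\mathrm{Frac}(f,B)$.*

*Proof:* Rescale so that $L=1$, and give each heavy item its own bucket. The light items have total frequency $k$, where $k$ is the number of remaining buckets. Distribute them so that the loads $\ell_1,\dots,\ell_k$ have the least sum of squares. By Lemma 6.1, the error is

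$$\mathrm{Frac}(f,B)+\sum_c(\ell_c-1)^2.$$

Let $\mu=\max_c(1-\ell_c)$, and let $E=\sum_c\max(1-\ell_c,0)=\sum_c\max(\ell_c-1,0)$.

A bucket with load $1+x>1$ has at least two items, so it has one of frequency $y\le(1+x)/2$. Moving that item to a least loaded bucket cannot help, so $y\ge x+\mu$. Thus $x\le1-2\mu$, and

$$\sum_c(\ell_c-1)^2\le(1-2\mu)E+\mu E=(1-\mu)E.$$

On the other hand, the items in a bucket of load $1-x<1$ contribute $\sum f_i(1-f_i)\ge(1-x)x\ge(1-\mu)x$ to $\mathrm{Frac}(f,B)$. Summing over these buckets gives $(1-\mu)E\le\mathrm{Frac}(f,B)$. $\square$

**Lemma 6.9.** *For every $f$ and $B$, $\mathrm{LCM}(f,B)\le2\,\mathrm{Ideal}(f,B)$.*

*Proof:* Fix $\lambda>0$ and let $g_i=\min(f_i,\lambda)$. If the $g_i$ in a bucket sum to $x$, then the bucket's error is at least

$$x^2-\sum g_i^2\ge2\lambda(x-\lambda).$$

This is trivial for $x\le\lambda$. It follows from $\sum g_i^2\le\lambda^2+(x-\lambda)^2$ for $\lambda\le x\le2\lambda$, and from $\sum g_i^2\le\lambda x$ for $x\ge2\lambda$. Summing over the buckets,

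$$\mathrm{Ideal}(f,B)\ge2\lambda\Big(\sum_i\min(f_i,\lambda)-B\lambda\Big). \tag{6.5}$$

Let $r\ge0$ be least such that $T_r\ge(2k-1)f_{r+1}$, where $k=B-r$. The value $r=B-1$ qualifies, so $k\ge1$. Take $\lambda=\max(f_{r+1},T_r/(2k))$. Then $(T_r-2k\lambda)^2\le f_{r+1}^2\le Q_r$.

If $r\ge1$, minimality gives $T_r+f_r<(2k+1)f_r$, so $\lambda\le f_r$. In all cases the right side of (6.5) is therefore $2\lambda(T_r-k\lambda)$, and

$$\mathrm{LCM}(f,B)\le\frac{T_r^2-(T_r-2k\lambda)^2}k=4\lambda(T_r-k\lambda)\le2\,\mathrm{Ideal}(f,B).\qquad\square$$

### 6.4. ZIPFIAN INPUTS

**Theorem 6.10.** *Let $f_i=1/i$ and $n\to\infty$.*

*(a) If $n/B\to\infty$, then $\mathrm{Frac}$, $\mathrm{Ideal}$ and $\mathrm{LCM}$ are all $(1+o(1))\ln^2(n/B)/B$.*

*(b) If $B/n\to\alpha\in(0,1)$, and $\rho\in(0,1)$ solves $\rho(1-\ln\rho)=\alpha$, then*

$$n\,\mathrm{Frac}\to\frac{\rho-1-\ln\rho}\rho,\qquad n\,\mathrm{LCM}\to\min_{0<x<\alpha}\frac{\ln^2x}{\alpha-x}.$$

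*(c) If $d=n-B\to\infty$ and $d=o(n)$, then $\mathrm{Frac}\sim d/n^2$, $\mathrm{Ideal}\sim2d/n^2$ and $\mathrm{LCM}\sim4d/n^2$.*

*Proof:* (a) Write $\Lambda=\ln(n/B)$. Cauchy–Schwarz on the items $i>B$ gives

$$\mathrm{Frac}\ge T_B^2/B-Q_B\ge((\Lambda-1)^2-1)/B.$$

The cutoff $r=\lfloor B/\Lambda\rfloor$ has $T_r\le\Lambda+\ln\Lambda+1$ and $B-r\ge(1-1/\Lambda)B$. This gives the matching upper bound on $\mathrm{LCM}$.

(b) Approximating the sum in (4.1) by an integral gives $nL\to1/\rho$. Lemma 6.1 then gives $n\,\mathrm{Frac}\to\int_\rho^1x^{-1}(\rho^{-1}-x^{-1})\,dx$, which is the stated value. A cutoff $r\sim xn$ has error $(1+o(1))\ln^2x/((\alpha-x)n)$. Cutoffs with $r/n\to0$ or $r/n\to\alpha$ have error $\omega(1/n)$.

(c) Give share $1-d/q$ to the $q=\lceil\sqrt{dn}\rceil$ least frequent items and share 1 to the others. This shows

$$\mathrm{Frac}\le\frac{qd}{(q-d)(n-q)^2}=(1+o(1))\frac d{n^2}.$$

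With any cutoff, Learned Count-Min hashes $k+d$ items into $k$ buckets for some $k\ge1$. Its error is at least $(k+d-1)^2/(kn^2)\ge4(d-1)/n^2$. The chain $\mathrm{LCM}\le2\,\mathrm{Ideal}\le4\,\mathrm{Frac}$ now determines all three. $\square$

An algorithm *without an oracle* may know the sorted frequencies, but its error is the maximum over all assignments of these frequencies to items, and over all orders.

**Theorem 6.11.** *Consider long Zipfian instances with $n/B\to\infty$. Without an oracle, every deterministic one-sided insertion-only algorithm using $(1+o(1))B\log m$ bits has error at least $(1-o(1))F^2\ln n\ln(n/B)/B$. Space-Saving attains this bound up to a factor $1+o(1)$.*

*Proof:* Again write $\Lambda=\ln(n/B)$. The upper bound is the standard tail argument (Berinde et al., 2010). Run Algorithm 1 with $H=\emptyset$, and let $\mu$ be the smallest counter at the end. No item is overestimated by more than $\mu$, because a counter is smallest when it changes owner. Also

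$$\sum_i\max(f_i-\mu,0)\le\sum_i(\tilde f_i-\mu)=N-B\mu.$$

So $B\mu\le\sum_i\min(f_i,\mu)\le r\mu+T_r$ for every $r$. Taking $r=\lfloor B/\Lambda\rfloor$ gives $\mu\le(1+o(1))F\Lambda/B$. The error is at most $N\mu$, and $N\sim F\ln n$.

For the lower bound, let $g$ be $f$ with its top $B$ entries replaced by zero. As in Corollary 6.7(b), Theorem 6.4 gives a prefix with frequency vector $g$ and

$$\sum_{i>B}f_i/u_i\le b,\qquad b=(1+o(1))B.$$

Put $\theta=(T_B-F)/b\sim F\Lambda/B$. The items $i>B$ with $u_i<\theta$ have total frequency at most $\theta b=T_B-F$. The other items $i>B$ have total frequency at least $F$, and each has frequency at most $F/B$. So we can choose $B$ of them, say $j_1,\dots,j_B$.

Complete the stream so that the frequencies of $i$ and $j_i$ are exchanged, for each $i\le B$. By Observation 6.3, each item $j>B$ is overestimated by at least $u_j-f_j$. The error is therefore at least

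$$\sum_{j>B}f_j(u_j-f_j)+\sum_{i\le B}(f_i-f_{j_i})(u_{j_i}-f_{j_i}).$$

By Cauchy–Schwarz, the first sum is at least $T_B^2/b-Q_B\ge T_B(\theta-F/B)$. The second is at least $(N-T_B-F)(\theta-F/B)$. These bounds add up to $(N-F)(\theta-F/B)\sim F^2\Lambda\ln n/B$. $\square$

## 7. OPTIMAL HASH FUNCTIONS AND DELETIONS

A *turnstile* stream is a sequence of insertions and deletions, of any length, in which counts stay nonnegative and the final total is $N$. A deterministic algorithm is an automaton with $W$ states whose transitions depend on the state and the update. It is one-sided if it never underestimates at the end of such a stream. A randomized one-sided algorithm is a distribution over deterministic ones, with its coins stored for free. We again count $\log((N+1)W)$ bits, now charging for the known total.

The next lemma is a dual form of the packing rank bound of Lavi (2026, Theorem 3.3). That bound says that the ratios $|a_{ii}|/\sum_j|a_{ij}|$ of a square matrix with nonzero rows fit into as many unit bins as its rank. We include a direct proof of the form we need.

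**Lemma 7.1.** *Let $A$ be a real matrix of rank $k\le B$ with $n$ nonzero columns. There are $h:[n]\to[k]$ and positive weights $w_i$, summing to 1 in each bucket, with the following property. For every $i$, some real vector $x\ge0$ has $Ax=Af$ and $x_i=f_i/w_i$. Moreover,*

$$\sum_if_i^2(1/w_i-1)\ge\mathrm{Ideal}(f,B).$$

*Proof:* We may assume that $A$ has $k$ rows. Let $z_j=f_jAe_j$. For a map $h:[n]\to[k]$ and signs $\sigma_j$, let $Z$ be the square matrix whose column $c$ is $\sum_{h(j)=c}\sigma_jz_j$. Choose $h$ and $\sigma$ to maximize $|\det Z|$.

The maximum is positive. Indeed, put $k$ independent vectors in separate buckets, and the others in the first bucket with random signs. The expected determinant is then nonzero.

Replacing $A$ by $Z^{-1}A$, we may assume $Z=I$. Write $y_j=\sigma_jz_j$. Moving $j$ to any bucket $c$, with or without a sign change, gives determinant $1-y_j(h(j))\pm y_j(c)$. By maximality, $|y_j(c)|\le y_j(h(j))$ for all $c$. So the weights $w_j=y_j(h(j))=\|z_j\|_\infty$ are positive and sum to 1 in each bucket.

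Fix $i$ and let $\gamma=z_i/w_i$. Then $\|\gamma\|_\infty=1$ and $\gamma_{h(i)}=\sigma_i$. Also $\gamma=Z\gamma=\sum_j\gamma_{h(j)}\sigma_jz_j$. The required vector is

$$x=\frac{f_i}{w_i}e_i+\sum_j(1-\gamma_{h(j)}\sigma_j)f_je_j.$$

The last assertion is Cauchy–Schwarz in each bucket: $\sum f_i^2/w_i\ge(\sum f_i)^2$. $\square$

**Theorem 7.2.** *Let $0<\varepsilon<1/2$ and $W\le(\varepsilon m^2/(n^2N))^B$. There is a turnstile stream with final vector $f$ on which every one-sided algorithm with $W$ states, deterministic or randomized, has error at least $(1-2\varepsilon)\,\mathrm{Ideal}(f,B)$. Error $\mathrm{Ideal}(f,B)$ is achievable with $(N+1)^{B-1}$ states.*

*Consequently, with $f$, $B$, $b$ and $M$ as in Corollary 6.7(a), the least error of a one-sided turnstile algorithm using $b\log(MN)$ bits is $(1+o(1))M^2\,\mathrm{Ideal}(f,B)$.*

*Proof:* For the upper bound, store $B-1$ buckets of the best hash function modulo $N+1$, and recover the last bucket from the total. We turn to the lower bound.

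**The stream.** There are finitely many pairs consisting of a transition table on $W$ states and a starting state. Go through these pairs in turn. For each, append updates that drive it into a strongly connected component with no outgoing transitions. Such a component is never left, so the resulting word $\omega$ works for all pairs.

The hard stream inserts $D$ copies of every item, applies $\omega$, and then deletes down to $f$. We choose $D$ below.

**Closed walks form a group.** Fix a one-sided automaton. Let $o$ be its state after $\omega$, and let $G\subseteq\mathbb Z^n$ be the set of net updates of closed walks at $o$. This set contains 0 and is closed under addition. Let $c\in G$ come from a closed walk that visits the whole component of $o$.

For any $z\in\mathbb Z^n$, repeating a word with net update $z$ eventually enters a cycle. Splicing this cycle into that walk shows that $c+qz\in G$ for some integer $q\ge1$. Given $v\in G$, take $z=-(v+c)$ and add $(q-1)(v+c)\in G$. This gives $-v\in G$.

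Over all tables and states there are only finitely many such vectors $v$ with $\|v\|_1\le2N$. Fix a closed walk for each, and let $D$ exceed $N+|\omega|$ plus the length of the longest. Any of these walks can then be inserted after $\omega$ without changing the final state. If $f+v\ge0$, no count becomes negative. One-sidedness gives

$$\tilde f\ge f+v\quad\text{whenever }v\in G,\ \ \textstyle\sum_jv_j=0,\ \ f+v\ge0. \tag{7.1}$$

**Short vectors.** Let $\rho=\lfloor W^{1/B}\rfloor$. On any set of $B+1$ items there are at least $(\rho+1)^B>W$ nonnegative integer vectors of total $B\rho$. Two of them lead from $o$ to the same state. Appending a common return path shows that their difference lies in $G$. This difference is nonzero, sums to zero, and has entries of absolute value at most $B\rho$.

Let $K$ be the real span of these differences, and let $A$ be a matrix with kernel $K$. Any $B+1$ columns of $A$ are dependent, so its rank is at most $B$. No column is zero, because every vector of $K$ sums to zero. So Lemma 7.1 applies.

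**Rounding.** Fix $i$ and take the vector $x$ from the lemma. Expand $(1-\varepsilon)(x-f)\in K$ in a basis consisting of short differences, and round the coefficients to integers. This gives a vector $v\in G$ with sum zero and

$$\|v-(1-\varepsilon)(x-f)\|_\infty\le nB\rho\le\varepsilon m^2/N.$$

Every entry of $f+(1-\varepsilon)(x-f)$ is at least $\varepsilon m$, so $f+v\ge0$. By (7.1),

$$\tilde f_i-f_i\ge(1-\varepsilon)f_i(1/w_i-1)-\varepsilon m^2/N.$$

Multiplying by $f_i$ and summing over $i$ gives error at least $(1-\varepsilon)\,\mathrm{Ideal}(f,B)-\varepsilon m^2$. Since $B<n$, we have $\mathrm{Ideal}(f,B)\ge2m^2$, and the bound follows.

The stream does not depend on the automaton, so the bound holds for randomized algorithms as well. For the final assertion, $W\le(MN)^{b-1}$ satisfies the hypothesis for each fixed $\varepsilon$ once $M$ is large. $\square$
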